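# Fair Multi-Stage Assignment Beyond Complete Layers: Polynomial Envy Bounds under Connectivity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies fair assignment on multi-stage graphs in which some transitions are forbidden. There are $K$ stages of $n$ nodes each, edge weights lie in $[0,M]$, and $n$ agents need node-disjoint paths through all stages. Vibulan, Dhamal and Jain bounded envy by about $2M$ when adjacent stages are completely connected, and left restricted transitions and agent preferences open. Call an edge *usable* if some assignment contains it, and let $L$ be the largest number of consecutive layers whose usable edges form a disconnected graph. On every graph, some weights force envy $LM$. For a common weight function and any $\varepsilon\in(0,1]$, we find an assignment with envy $n^{O(1)}(L+1/\varepsilon)M$ and cost at most $1+\varepsilon$ times the minimum. A factor of order $n^{3/2}$ is unavoidable. If the usable edges of every layer form a connected graph other than a cycle, we obtain envy $n^{O(1)}M$ even when each agent has its own weights. Neither bound involves $K$. Both algorithms are randomized and take expected polynomial time in the real-number model. The main tool is a vector balancing theorem in which each choice of sign also permutes the running sum.

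## 1 Introduction

A multi-stage graph models agents who pass through a common sequence of stages, occupy distinct nodes in each stage, and pay for every transition. Vibulan, Dhamal and Jain [13] showed that if all transitions are allowed, the agents' costs can be brought within about $2M$ of one another. Their algorithms repeatedly exchange the tails of two paths. They ask what happens when a node leads to only some nodes of the next stage, and when agents have different preferences.

Restricted transitions are common. A driver who ends a late shift cannot start an early one, and a workstation can feed only the stations linked to it. Under such restrictions, exchanging two tails may be impossible. For example, a layer that is a single cycle has only two perfect matchings, and switching between them reroutes every agent at once. Choosing matchings at random equalizes expected costs, but leaves differences that can grow like $\sqrt K$. Standard discrepancy rounding does not apply, because changing one matching changes who pays every later cost.

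There is one evident obstacle to fairness: a group of agents may be cut off from the others for many layers. We show that for a common weight function this is the only obstacle, up to a factor polynomial in $n$. Moreover, a fair assignment can be found efficiently and at nearly minimum cost.

### Our Contributions and Results

Throughout, every stage has exactly $n\ge2$ nodes and a valid assignment exists.

- We begin with lower bounds.
  - Every graph has weights that force envy $LM$ [Observation 1].
  - Some instances force envy $\Omega(n^{3/2}(L+1)M)$. Requiring cost of fairness at most $1+\varepsilon$ can force envy $(1/\varepsilon-1)M$ [Theorem 2].
- For a common weight function and an arbitrary graph, we obtain envy $O(n^{21}(L+1/\varepsilon)M)$ with cost of fairness at most $1+\varepsilon$ [Theorem 1]. This determines the worst-case envy of every graph up to a polynomial factor in $n$ and an additive $n^{O(1)}M$.
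- The core is the *Cycle-Balance* algorithm, which keeps a signed sum of vectors bounded although the signs also permute its coordinates [Theorem 3].
- For agent-specific weights, we obtain envy $O(n^{23}M)$ when the usable edges of every layer form a connected graph other than a cycle [Theorem 4]. This covers all connected regular layers of degree at least three.

The exponents are not optimized. For complete layers and a common weight function, the envy bound of [13] is much smaller than ours.

## 2 Related Work

With node weights, minimizing the largest path cost is the multi-level bottleneck assignment problem, introduced by Carraresi and Gallo [5] for driver rostering. Dokka and Goerigk [6] survey the approximation algorithms for complete layers. They prove that arbitrary layers admit no constant-factor approximation unless P = NP. Gachet and Meunier [7] and van Lieshout and van Rossum [12] study periodic tasks, where connectivity governs whether workloads can be equal in the long run. In our setting both layers and weights change over time, and the difference of total costs must stay bounded. For complete layers and agent-specific node values, bounded envy follows from Biswas and Barman [3].

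Bárány and Grinberg [2] showed that vectors can be signed so that their sums are bounded independently of their number. Online versions are due to Alweiss, Liu and Sawhney [1] and Kulkarni, Reis and Rothvoss [8], among others. We borrow from [1] the idea of biasing signs linearly against the current sum. Niles-Weed, Sadovsky and Shkrob [9] study a balancing problem involving coordinate permutations. Here the permutation is dictated by the sign and acts on the whole running sum.

The potential in Lemma 1 is the one used by Braverman, Rao, Raz and Yehudayoff [4] for regular branching programs. Lemma 2 extends the familiar fact that circulant matrices commute, and Lemma 6 is in the spirit of Wilson's analysis of graph puzzles [14].

## 3 Preliminaries

A multi-stage graph has stages $V_1,\dots,V_K$, each with $n$ nodes. *Layer* $t$ is a bipartite graph between $V_t$ and $V_{t+1}$, with weights in $[0,M]$, where $M>0$. A *solution* $S=\{P_1,\dots,P_n\}$ consists of $n$ node-disjoint paths, each with one node in every stage. Equivalently, it is a choice of one perfect matching in each layer.

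**Definition 1 (Cost, Envy and Cost of Fairness [13]).** Let $C(P)$ be the weight of a path and let $C(S)=\sum_iC(P_i)$. The envy of $S$ is $\mathcal E(S)=\max_{i,j}(C(P_i)-C(P_j))$. Its cost of fairness is at most $\gamma$ if $C(S)\le\gamma\, C(S^*)$, where $S^*$ is a minimum cost solution.

**Definition 2 (Corridor).** An edge is *usable* if it lies in a perfect matching of its layer. A *corridor* is a run of consecutive layers whose usable edges form a disconnected graph on the stages they touch. We write $L$ for the number of layers in a longest corridor, and $L=0$ if there is none.

Every edge of a regular bipartite graph lies in a perfect matching [10], so connected regular layers give $L=0$.

We write $|x|$ for the Euclidean norm, $\|Q\|$ for the operator norm, $\|Q\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. We put $Q[x]=x^\top Qx$ and abbreviate positive semidefinite to PSD. Running times refer to the real-number model, with square roots, diagonalization of symmetric matrices and biased coins available.

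#### Minimum Cost Assignment

We obtain $S^*$ by taking a minimum weight perfect matching in each layer. Label the nodes of each stage by $[n]$ so that $S^*$ uses the edges $(i,i)$. A permutation $\sigma$ is *available* in a layer if all pairs $(i,\sigma(i))$ are edges. We identify $\sigma$ with the matrix sending $e_i$ to $e_{\sigma(i)}$.

A permutation is a *cycle* if it has exactly one orbit of size greater than one. Since the identity is available, each cycle of an available permutation is available by itself.

**Observation 1.** *Every graph has weights for which every solution has envy $LM$.*

Indeed, give weight $M$ to the edges of one component of a longest corridor, and weight $0$ to all others. Some agent stays in that component throughout the corridor, and some agent stays outside it.

## 4 Fair Assignment

Our main result is a converse to Observation 1.

**Theorem 1.** *For every multi-stage graph with $n$ nodes per stage that has a solution, every weight function with values in $[0,M]$, and every $\varepsilon\in(0,1]$, there is a solution $S$ with*
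$$\mathcal E(S)=O\big(n^{21}(L+1/\varepsilon)M\big)\qquad\text{and}\qquad C(S)\le(1+\varepsilon)\,C(S^*).$$
*A randomized algorithm finds it in expected time polynomial in $n$ and $K$.*

We first give lower bounds, and then prove the theorem in Sections 4.2–4.4.

### 4.1 Lower Bounds on Envy

**Theorem 2.**

*(a) For every prime $n\ge5$ and every integer $\ell\ge1$, there is an instance with $L=\ell-1$ in which every solution has envy at least $\lfloor n/4\rfloor\sqrt{(n-1)/8}\;\ell M$.*

*(b) For every $\varepsilon\in(0,1)$, there is an instance with two agents and complete layers in which every solution with cost of fairness at most $1+\varepsilon$ has envy at least $(1/\varepsilon-1)M$.*

The proof is in Appendix A. Thus the dependence on $L$ and $\varepsilon$ in Theorem 1 has the right order, and a polynomial factor in $n$ is necessary even when $L=0$.

### 4.2 Two Lemmas on Permutations

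For $x\in\mathbb R^N$, let $\Gamma(x)=\sum_{e<f}|x_e-x_f|$. This is a seminorm, it is invariant under permutations, and $\Gamma(x)\le N^2\|x\|_\infty$.

**Lemma 1.** *Let $A$ be a product of factors $(I+g)/2$, where each $g$ permutes the $N$ coordinates. Let $x^\circ$ be obtained by averaging $x$ over each orbit of the group that these permutations generate. Then*
$$\Gamma(x)-\Gamma(Ax)\ge\|x-x^\circ\|_\infty .$$
*In particular, if $x^\circ=0$, then $\|x\|_\infty\le\Gamma(x)$ and $\Gamma(Ax)\le(1-N^{-2})\Gamma(x)$.*

*Proof.* No factor increases $\Gamma$. If a set $U$ has $k$ elements and $|U\setminus gU|=j$, counting pairs gives
$$\Gamma\big(\tfrac12(\mathbf 1_U+g\mathbf 1_U)\big)=k(N-k)-j^2=\Gamma(\mathbf 1_U)-j^2 .$$
If $U$ is not invariant under the group, the first factor that moves it therefore lowers $\Gamma$ by at least $1$.

Now let $U_u=\{e:x_e>u\}$ and integrate over $\min x\le u\le\max x$. We have $\Gamma(x)=\int\Gamma(\mathbf 1_{U_u})\,du$, while the triangle inequality gives $\Gamma(Ax)\le\int\Gamma(A\mathbf 1_{U_u})\,du$. The set $U_u$ is not invariant whenever $u$ lies strictly between the least and greatest values of $x$ on some orbit. So $\Gamma(x)-\Gamma(Ax)$ is at least the range of $x$ on every orbit. ∎

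We also apply Lemma 1 to $n\times n$ matrices, with $N=n^2$ and $g$ acting by $Y\mapsto g^\top Yg$. Then $Y^\circ$ is the average of $g^\top Yg$ over the group, so it commutes with the group.

**Lemma 2.** *Let $H$ be a transitive group of permutations of $[n]$ that is generated by cycles. Any two matrices that commute with $H$ commute with each other.*

*Proof.* Let $A$ commute with $H$, and let $c$ be a generating cycle with support $U$. Then $A_{xy}=A_{c(x)c(y)}$. Hence each row $x\notin U$ is constant on $U$, and the $U\times U$ submatrix is circulant.

It follows that $A$ acts as a polynomial in $c$ on the space of zero-sum vectors supported on $U$. Any two such matrices commute on that space. The space contains every $e_x-e_{c(x)}$, so by transitivity these spaces together span $\mathbf 1^\perp$. Finally, $A\mathbf 1$ is fixed by $H$, so it is a multiple of $\mathbf 1$. ∎

The symmetric matrices that commute with $H$ can therefore be diagonalized together. Let $\Pi_1,\Pi_2,\dots$ be the orthogonal projections onto their joint eigenspaces. We call these the *components* of $H$. There are at most $n$ of them, each commutes with $H$, and every symmetric matrix commuting with $H$ has the form $\sum_i\lambda_i\Pi_i$.

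### 4.3 Reduction to a Balancing Problem

Scan the layers from left to right and divide them into *rounds*. Each round has two phases.

1. *Waiting.* Pass over layers until the total cost of $S^*$ on the layers of this phase reaches $n^2M/\varepsilon$.
2. *Selecting.* In each further layer, select an available cycle that joins two orbits of the group generated by the cycles already selected in this round, if there is one. Stop when the group is transitive.

If the graph ends during a round, discard the cycles of that round.

While the group is intransitive, any $L+1$ consecutive layers contain a usable edge between two orbits. The cycle through this edge in a perfect matching can be selected. So the second phase takes at most $(n-1)(L+1)$ layers and selects at most $n-1$ cycles.

Let $g_t$ be the cycle selected in layer $t$, or the identity if there is none. Signs $s_t\in\{\pm1\}$ define a solution: use $\sigma_t=g_t$ if $s_t=1$, and $\sigma_t=I$ otherwise. Each cycle adds at most $nM$ to the total cost, so each complete round adds at most $n^2M$. By the waiting rule, **every choice of signs satisfies $C(S)\le(1+\varepsilon)C(S^*)$.** In any one round, complete or not, an agent pays at most
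$$W=n^2M/\varepsilon+n(L+1)M .$$

Let $w_t(\sigma)$ be the vector whose $i$-th entry is the weight of $(i,\sigma(i))$ in layer $t$. Let $x_t(i)$ be the cost so far of the agent at node $i$ of stage $t$. Then $x_1=0$ and $x_{t+1}=\sigma_t(x_t+w_t(\sigma_t))$. Set $h_K=0$, and define $h_t$ and $b_t$ backwards by
$$h_t+b_t=w_t(g_t)+g_t^\top h_{t+1},\qquad h_t-b_t=w_t(I)+h_{t+1}.$$
Thus $h_t(i)$ is the expected remaining cost from node $i$ under uniform signs, and $b_t=0$ if $g_t=I$. Substituting gives
$$x_{t+1}+h_{t+1}=\sigma_t(x_t+h_t+s_tb_t).\tag{1}$$

**Lemma 3.** *For every $t$, the entries of $h_t$ differ by at most $(n^3+1)W$, and $\|b_t\|_\infty\le n^3W$.*

*Proof.* Let $h$ and $h'$ be the vectors at the start and end of a complete round. Then $h=c+Ah'$, where $c\in[0,W]^n$ and $A$ is the product of the factors $(I+g_t^\top)/2$. The group of the round is transitive. Applying Lemma 1 to $h'$ minus its mean gives
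$$\Gamma(h)\le n^2W/2+(1-n^{-2})\Gamma(h').$$
At the end of the last complete round, $\Gamma\le n^2W/2$. So $\Gamma(h)\le n^4W/2$ at all round boundaries.

Since $\Gamma(h)$ is at least $n-1$ times the range of $h$, that range is at most $n^3W$. Inside a round it is larger by at most $W$. Finally, $2\|b_t\|_\infty\le M+(n^3+1)W\le2n^3W$. ∎

It remains to solve the following problem.

**Theorem 3.** *Let $g_1,\dots,g_T$ be cycles on $[n]$, divided into consecutive rounds of at most $n$ cycles, such that each round generates a transitive group. Let $b_1,\dots,b_T\in\mathbb R^n$ have norm at most $1$. For signs $s_t$, put*
$$y_0=0,\qquad y_t=\begin{cases}g_t(y_{t-1}+b_t)&\text{if }s_t=1,\\ y_{t-1}-b_t&\text{if }s_t=-1.\end{cases}\tag{2}$$
*In expected polynomial time one can sample signs with $(\mathbb E|y_T|^2)^{1/2}=O(n^{15})$.*

No bound independent of $T$ holds for general rotations, even in the plane. If $b_t$ is a unit vector orthogonal to $y_{t-1}$, and $g_t$ rotates $y_{t-1}+b_t$ to $y_{t-1}-b_t$, then $|y_T|=\sqrt T$ for all signs.

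*Proof of Theorem 1 from Theorem 3.* By (1), $x_K$ is a permutation of $h_1$ plus the outcome $y$ of (2) for the selected cycles. Hence $\mathcal E(S)\le(n^3+1)W+2|y|$. Since $|b_t|\le n^4W$, Theorem 3 and Markov's inequality give $|y|=O(n^{19}W)$ with probability at least $3/4$. Repeat until this happens, and note that $W=O(n^2(L+1/\varepsilon)M)$. ∎

### 4.4 Cycle-Balance Algorithm

The algorithm biases the signs against the running sum. A linear bias is a valid probability only for bounded vectors, so the sum is stored in bounded *registers*. New fluctuations enter the first register that has room, and we show that later registers are needed exponentially rarely.

Biasing the signs also distorts the distribution of the permutations. Lemma 1 pays for this distortion. Lemma 2 ensures that the correction is always a shrinking, component by component, which keeps the total payment bounded.

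**Parameters.** Set
$$q=\frac1{64n},\qquad\beta=\frac1{2^{13}n^5},\qquad m=\Big\lceil n^4\ln\frac{n^5}\beta\Big\rceil,\qquad\tau=nm,$$
$$r=\frac{2^{14}n^2\sqrt{n\tau}}{\beta},\qquad\eta=\frac{\beta}{2r\sqrt{n\tau}}.$$
Rescale so that $|b_t|\le1/\tau$.

**Blocks.** Group the rounds into blocks $1,\dots,J$ of $m$ rounds each, and put a dummy block $0$ in front. The dummy block, and any padding at the end, consist of copies of a round with $b_t=0$. They do not change $|y_T|$. Write $\mathbb E_0$ for expectation under uniform signs.

Given its signs, block $j$ acts by $y\mapsto\pi_j(y+X_j)$. Here $\pi_j$ is the product of its permutations, and
$$X_j=\sum_{t\in\text{block }j}s_t\,\rho_t^\top b_t,$$
where $\rho_t$ is the product of the block's permutations before step $t$.

Fix $j\ge1$. Let $\Pi_i$ be the components of the group generated by the cycles of blocks $j-1$ and $j$. Define $\alpha_i\in[0,1]$ by $\alpha_i^2=\sum_{t\in\text{block }j}|\Pi_ib_t|^2$. Each $\Pi_i$ commutes with each $\rho_t$, and $\rho_t$ depends only on earlier signs. Therefore
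$$\mathbb E_0X_j=0,\qquad\mathbb E_0|\Pi_iX_j|^2=\alpha_i^2,\qquad|\Pi_iX_j|\le\sqrt\tau\,\alpha_i,\qquad|X_j|\le1.\tag{3}$$

Write $\rho=\pi_{j-1}$ and $\pi=\pi_j\pi_{j-1}$. With sums over the indices having $\alpha_i>0$, define
$$\Phi=\mathbb E_0[X_jX_j^\top],\qquad D=\sum_i\frac{\Pi_i}{\alpha_i},\qquad B=\sum_i\frac{\Pi_i\,\mathbb E_0[\rho^\top\Phi\rho]\,\Pi_i}{\alpha_i}.$$
By (3), $|DX_j|\le\sqrt{n\tau}$. The matrix $B$ is PSD, commutes with each $\Pi_i$, and has $\operatorname{tr}(\Pi_iB)=\alpha_i$. In particular, $B\preceq I$.

> **Algorithm 1: Cycle-Balance**
>
> Keep two banks of registers, one for odd and one for even blocks. Each bank is a sequence of vectors in $\mathbb R^n$, initially zero. Sample block $0$ uniformly. For $j=1,\dots,J$, let $z_1,z_2,\dots$ be the bank with the parity of $j$, and do the following.
>
> 1. Call $k$ *live* if $\sum_{l>k}|z_l|\le r$, and put $\hat z=\sum_{k\text{ live}}z_k$. Let $\kappa$ be the least index with $|z_\kappa|\le r/2$.
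> 2. Sample the signs of block $j$ with density $1-\eta\langle DX_j,\rho\hat z\rangle$ relative to the uniform distribution.
> 3. Put $\xi=\rho^\top X_j+\eta B\hat z$, and replace each $z_k$ by
> $$\pi\big(z_k-\mathbf 1[k\text{ live}]\,\eta Bz_k+\mathbf 1[k=\kappa]\,\xi\big).$$

Every register always has norm at most $r$. To see this, assume it before a step. Considering the first live index gives $|\hat z|\le2r$. So the density in Step 2 lies in $[1-\beta,1+\beta]$, and it has mean $1$ by (3). Also $|\xi|\le2$ and $\|I-\eta B\|\le1$, so the bound persists.

Step 3 changes the sum $z$ of a bank to $\pi_j(\pi_{j-1}z+X_j)$. Thus each bank holds exactly the contribution of the blocks of its parity. At the end, $y_T$ is the sum of one bank plus $\pi_J$ times the sum of the other.

By *the past* we mean the signs of blocks $0,\dots,j-2$. The past determines the registers used at step $j$. Given the past, the signs of block $j-1$ also have density in $[1-\beta,1+\beta]$. The next lemma shows that $\xi$ is nearly unbiased in each component, relative to that component's own size $\alpha_i$.

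**Lemma 4.** *Conditionally on the past, $|\Pi_i\,\mathbb E\xi|\le4n\beta\eta r\,\alpha_i$ and $\mathbb E|\Pi_i\xi|^2\le4\alpha_i$ for every $i$.*

*Proof.* Let $Y=\Pi_iY\Pi_l$ with $i\ne l$, and consider any round of block $j-1$. Both $\Pi_i$ and the average $Y^\circ$ over that round's group commute with that group. By Lemma 2 they commute with each other, so $Y^\circ=\Pi_iY^\circ\Pi_l=0$.

Averaging over the signs of a round preserves the form $Y=\Pi_iY\Pi_l$. We can therefore apply Lemma 1 in each of the $m$ rounds. Using $\|\cdot\|\le n\|\cdot\|_\infty$, we get
$$\|\mathbb E_0[\rho^\top Y\rho]\|\le n\,(1-n^{-4})^m\,n^4\|Y\|_\infty\le\beta\|Y\|_F.\tag{4}$$

By Step 2, $\mathbb E[\rho^\top X_j]=-\eta\,\mathbb E[\rho^\top\Phi\rho]D\hat z$. By (3), $\|\Pi_i\Phi\Pi_l\|_F\le\alpha_i\alpha_l$. Replacing $\mathbb E$ by $\mathbb E_0$ thus changes the $(i,l)$ block of $\mathbb E[\rho^\top\Phi\rho]$ by at most $\beta\alpha_i\alpha_l$ in norm. For $i\ne l$, the resulting block has norm at most $\beta\alpha_i\alpha_l$ by (4). Dividing by $\alpha_l$ and summing over $l$ gives
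$$\big\|\Pi_i\big(\mathbb E[\rho^\top\Phi\rho]D-B\big)\big\|\le2n\beta\alpha_i.$$
With $|\hat z|\le2r$, this proves the first claim. For the second, $2\eta r\le\beta$ gives
$$\mathbb E|\Pi_i\xi|^2\le2(1+\beta)\alpha_i^2+2\beta^2\alpha_i^2\le4\alpha_i.\qquad∎$$

For a symmetric matrix $Q$, define
$$\Psi(Q)=\operatorname{tr}Q+\frac{\Gamma(Q)}{2n^3}.$$
If $Q$ is PSD, then $\Gamma(Q)\le n^2\sum_{x,y}|Q_{xy}|\le n^3\operatorname{tr}Q$. In particular, $\Psi(I)\le2n$.

**Lemma 5.** *Let $v_k=q^kr^2/(8n)$. At all times, in both banks, $\mathbb E\,Q[z_k]\le v_k\Psi(Q)$ for every $k$ and every PSD matrix $Q$.*

*Proof.* The claim holds initially. Assume it before step $j$. Taking $Q=I$ gives $\mathbb E|z_k|^2\le2nv_k=q^kr^2/4$. The inequalities of Markov and Minkowski then give
$$\Pr[\kappa=k]\le q^{k-1}=\frac{8nv_k}{qr^2},\qquad\Pr[k\text{ not live}]\le q^{k+1}=\frac{8nqv_k}{r^2}.\tag{5}$$

Fix $k$ and $Q$. Let $Q^\circ=\sum_i\lambda_i\Pi_i$ be the average of $Q$ over the group of blocks $j-1$ and $j$, so all $\lambda_i\ge0$. Put
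$$R=Q-Q^\circ,\qquad\delta=\|R\|,\qquad\bar Q=\mathbb E_0[\pi^\top Q\pi].$$
Averaging preserves the trace, and $\|R\|_\infty\ge\delta/n$. So Lemma 1 gives
$$\Psi(\bar Q)\le\Psi(Q)-\frac{\delta}{2n^4}.\tag{6}$$

Write $z=z_k$, $\tilde z=z-\mathbf 1[k\text{ live}]\eta Bz$ and $u=\tilde z+\mathbf 1[k=\kappa]\xi$. The new register is $\pi u$, and $Q[\pi u]=Q^\circ[u]+R[\pi u]$. We bound the two terms separately.

*The invariant term.* Since $Q^\circ$ commutes with $B$, the matrix $F=Q^\circ B$ satisfies $0\preceq F\preceq Q^\circ$. Let $\Lambda=\operatorname{tr}F=\sum_i\lambda_i\alpha_i$. From $(I-\eta B)^2\preceq I-\eta B$ and $F[z]\le\Lambda r^2$ we get
$$Q^\circ[\tilde z]\le(Q^\circ-\eta F)[z]+\mathbf 1[k\text{ not live}]\,\eta\Lambda r^2 .$$
By Lemma 4, conditionally on the past,
$$\mathbb E\big[2\langle Q^\circ\tilde z,\xi\rangle+Q^\circ[\xi]\big]\le\Lambda(8n\beta\eta r^2+4).$$
Together with (5), this yields
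$$\mathbb E\,Q^\circ[u]\le\mathbb E(Q^\circ-\eta F)[z]+\eta\Lambda v_k\Big(8nq+\frac{64n^2\beta}{q}+\frac{32n}{q\eta r^2}\Big).\tag{7}$$
The three terms in parentheses equal $\frac18$, $\frac1{2n^2}$ and $\frac14$. Their sum is at most $\frac12$.

*The remaining term.* Let $e=u-z$, so $|e|\le\eta|z|+2\cdot\mathbf 1[k=\kappa]$. Since $\eta\le\beta/2$,
$$R[\pi u]-R[\pi z]\le\delta\big(2|z||e|+|e|^2\big)\le\delta\Big(\beta|z|^2+\frac2\beta|e|^2\Big)\le\delta\Big(2\beta|z|^2+\frac{16}\beta\mathbf 1[k=\kappa]\Big).$$
Given the past, the joint density of blocks $j-1$ and $j$ is within $3\beta$ of $1$. So the conditional expectation of $R[\pi z]$ is at most $(\bar Q-Q^\circ)[z]+3\beta\delta|z|^2$. Using (5) again,
$$\mathbb E\,R[\pi u]\le\mathbb E(\bar Q-Q^\circ)[z]+\delta v_k\Big(10n\beta+\frac{128n}{\beta qr^2}\Big).\tag{8}$$
The expression in parentheses is at most $11n\beta$.

*Combining the terms.* Let $Q'=\bar Q-\eta F+\eta\delta I$. Since $F\preceq Q^\circ\preceq\bar Q+\delta I$, the matrix $Q'$ is PSD. By (6) and $\Gamma(F)\le n^3\Lambda$,
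$$\Psi(Q')\le\Psi(Q)-\frac\delta{2n^4}-\frac{\eta\Lambda}2+2n\eta\delta .$$
Add (7) and (8), and apply the induction hypothesis to $Q'$. This gives
$$\mathbb E\,Q[\pi u]\le v_k\Big(\Psi(Q')+\frac{\eta\Lambda}2+11n\beta\delta\Big)\le v_k\Big(\Psi(Q)-\frac{\delta}{2n^4}+12n\beta\delta\Big)\le v_k\Psi(Q).\qquad∎$$

*Proof of Theorem 3.* By Lemma 5, the sum of each bank has root mean square norm at most $\sum_{k\ge1}q^{k/2}r/2\le r\sqrt q$. Undoing the rescaling,
$$(\mathbb E|y_T|^2)^{1/2}\le2\tau r\sqrt q=O\big(n^{14.5}\log^{1.5}n\big)=O(n^{15}).$$

For the running time, the matrices commuting with a group are spanned by the indicator matrices of its orbits on pairs. The components are found by diagonalizing their symmetric parts. The matrices $\Phi=\sum_t\mathbb E_0[\rho_t^\top b_tb_t^\top\rho_t]$ and $B$ are computed by averaging over one sign at a time. Step 2 is done by rejection sampling, and at most $J$ registers are ever nonzero. ∎

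### 4.5 Extension to Agent-Specific Costs

Suppose now that each agent $i$ has its own edge weights in $[0,M]$, giving path costs $C_i$. Agent $i$ envies agent $j$ by $C_i(P_i)-C_i(P_j)$.

**Theorem 4.** *Suppose that the usable edges of every layer form a connected graph other than a cycle. In expected polynomial time one can find a solution with*
$$|C_i(P_j)-C_i(P_l)|=O(n^{23}M)\qquad\text{for all }i,j,l.$$
*In particular, envy is $O(n^{23}M)$ however these paths are handed out.*

The proof rests on the following lemma. A group is *2-transitive* if it has a single orbit on ordered pairs of distinct labels.

**Lemma 6.** *In such a layer, the available cycles generate a 2-transitive group.*

*Proof.* Consider the digraph on $[n]$ whose arcs are the usable edges $(i,j)$ with $i\ne j$. It is connected and every arc lies on a cycle, so it is strongly connected. It is not a single cycle, so a shortest cycle misses some vertex. Hence there is a maximal proper subset $U$ with $|U|\ge2$ that induces a strongly connected subgraph.

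Take a path that leaves $U$ and returns to it, possibly at the same vertex, with interior $a_1,\dots,a_k$ outside $U$. By maximality, this interior is all of $[n]\setminus U$. Close the path inside $U$ to a cycle $c$.

The cycles within $U$ act transitively on $U$ and fix every $a_i$. So each set $\{a_i\}\times U$ lies in one orbit. Only one element of $U$ is moved out of $U$ by $c$, so applying $c$ shows that these orbits coincide. For $i<k$, the permutation $c^{-i}$ takes $(a_k,a_i)$ into $\{a_{k-i}\}\times U$. Thus all pairs $(a_k,x)$ with $x\ne a_k$ lie in one orbit. As the group is transitive, it is 2-transitive. ∎

With 2-transitive rounds, the bias can be chosen to produce an exact drift, and all $n$ weight functions can be balanced together. The details are in Appendix B.

### 4.6 A Note on Minimax Share

For a common weight function, the minimax share $\mathrm{MMS}$ is the least possible cost of the most expensive path. It is at least $C(S^*)/n$. No path costs more than the average plus the envy, so in the solution of Theorem 1 every agent pays at most
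$$(1+\varepsilon)\,\mathrm{MMS}+O\big(n^{21}(L+1/\varepsilon)M\big).$$

If stages have more than $n$ nodes, one can proceed as in [13]: compute $n$ disjoint paths of minimum total cost [11] and restrict the graph to their nodes. Theorem 1 and the bound above then hold with $L$ measured in the restricted graph.

## 5 Conclusion

For a common weight function, the longest corridor governs the worst-case envy of a multi-stage graph, up to polynomial factors in the number of agents. The bound is attained in polynomial time with cost of fairness $1+\varepsilon$. When the usable edges of every layer form a connected graph other than a cycle, polynomially bounded envy also holds for agents who disagree about costs.

Two questions remain. First, the right power of $n$ in Theorem 1 lies between $3/2$ and $21$. Second, we have not proved Theorem 4 for layers that are cycles or for graphs with $L>0$. With several weight functions, the matrices $Q^\circ$ and $B$ in Lemma 5 need not commute, and that proof does not carry over.

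## APPENDICES

## A Proof of the Lower Bounds

*Proof of Theorem 2.* (a) Label the nodes of each stage by $\mathbb Z_n$, and let $p=\lfloor n/4\rfloor$. The graph has one phase for each $k=1,\dots,(n-1)/2$. Phase $k$ consists of $p$ segments of $\ell$ layers each.

Every layer contains the edges $(v,v)$. The last layer of each segment also contains the edges $(v,v+k^{-1})$, which make it a single cycle. Hence $L=\ell-1$. In phase $k$, every edge leaving node $v$ has weight $\frac M2(1+\cos(2\pi kv/n))$.

Every perfect matching is a shift. So in any solution, the agent starting at $v$ is at $v+u_t$ in stage $t$, where $u_t$ does not depend on $v$. Its cost is a constant plus
$$\frac M2\sum_k\operatorname{Re}\big(A_ke^{2\pi\mathrm ikv/n}\big),\qquad A_k=\sum_{t\in\text{phase }k}e^{2\pi\mathrm iku_t/n}.$$
During phase $k$, the residue $ku_t$ advances by at most $p$. The $p\ell$ terms of $A_k$ therefore lie in a quarter of the unit circle, and $|A_k|\ge p\ell/\sqrt2$.

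By orthogonality, the variance of the cost over $v$ is
$$\frac{M^2}8\sum_k|A_k|^2\ge\frac{(n-1)\,p^2\ell^2M^2}{32}.$$
The range is at least twice the standard deviation, which gives the claim.

(b) Take $\lceil1/\varepsilon\rceil-1$ complete layers on two nodes. The edge $(2,2)$ has weight $0$ and the other edges have weight $M$. The solution without crossings has cost and envy $(\lceil1/\varepsilon\rceil-1)M$. Each crossing adds $M$, which exceeds $\varepsilon$ times this cost. ∎

## B Proof for Agent-Specific Costs

*Proof of Theorem 4.*

**Reduction.** Form rounds without a waiting phase. In each layer, select a cycle that joins two orbits of the round's current group on ordered pairs of distinct labels. Lemma 6 provides one until the group is 2-transitive, and then the round ends. A round has fewer than $n^2$ layers. Discard the cycles of a final incomplete round.

The proof of Lemma 3 applies to each agent's weights with $W=n^2M$. Collect the resulting vectors $b_t$, one for each agent, as the columns of an $n\times n$ matrix, again called $b_t$. Subtract from each column its mean, which changes no difference between paths. Permutations act on rows, and in this appendix $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

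Then $|b_t|\le n^6M$. By (1), it suffices to prove the conclusion of Theorem 3 for such matrices, with the bound $O(n^{17})$.

Keep $\beta$ and $m$, set $\tau=n^2m$, define $r$ by the same formula as before, and put $\eta=\beta/(2nr\sqrt{n\tau})$. Then $\eta r^2\ge128n$. Rescale to $|b_t|\le1/\tau$, and use blocks and two banks as in Section 4.4.

**An exact drift.** For block $j$, let $G=\sum_tb_t^\top b_t=\mathbb E_0[X_j^\top X_j]$, so $0\preceq G\preceq I$. Let $\tilde X=X_jG^{-1/2}$, where the inverse is taken on the range of $G$. Then $X_j=\tilde XG^{1/2}$ and $|\tilde X|\le\sqrt{n\tau}$. Moreover, $\mathbb E_0[\tilde X^\top\tilde X]$ is the projection onto the range of $G$.

Let $\mathcal V$ be the space of matrices whose columns sum to zero and whose rows lie in that range. Define a symmetric operator on $\mathcal V$ by
$$\mathcal C(f)=\mathbb E_\rho\,\mathbb E_0\big[\langle\rho^\top\tilde X,f\rangle\,\rho^\top\tilde X\big].$$
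Here $\rho=\pi_{j-1}$ has its actual distribution given the past, and $\mathbb E_0$ is over the signs of block $j$.

For $x,x'\perp\mathbf 1$, the average of $Y=xx'^\top$ over any 2-transitive group is
$$Y^\circ=\frac{\langle x,x'\rangle}{n-1}\Big(I-\frac1n\mathbf 1\mathbf 1^\top\Big).$$
Apply Lemma 1 to $Y-Y^\circ$ in each round, as in (4), and use the density bound for block $j-1$. This gives $\|\mathbb E_\rho[\rho^\top Y\rho]-Y^\circ\|\le2\beta|x||x'|$. Summing over pairs of columns of $\tilde X$,
$$\Big|\langle f,\mathcal Cf\rangle-\frac{|f|^2}{n-1}\Big|\le2\beta\,\mathbb E_0|\tilde X|^2\,|f|^2\le2\beta n|f|^2\qquad(f\in\mathcal V).$$
Hence $\mathcal C$ is invertible and $\|\mathcal C^{-1}\|\le2n$.

**The algorithm.** Register $k$ now has radius $r_k=2^kr$ and rate $\eta_k=4^{-k}\eta$. All registers have zero column sums. At step $j$, let $\kappa$ be the least index with $|z_\kappa|\le r_\kappa/2$, and put
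$$\hat z=\sum_k4^{-k}z_k,\qquad f=\mathcal C^{-1}(\hat zG^{1/2}).$$
Then $|\hat z|\le r$ and $|f|\le2nr$. Sample block $j$ with density $1-\eta\langle\tilde X,\rho f\rangle$, which lies in $[1-\beta,1+\beta]$.

Given the past, $\mathbb E[\rho^\top X_j]=-\eta\,\mathcal C(f)G^{1/2}=-\eta\hat zG$. So $\xi=\rho^\top X_j+\eta\hat zG$ has conditional mean zero, and $|\xi|\le2$. Replace each $z_k$ by
$$\pi\big(z_k(I-\eta_kG)+\mathbf 1[k=\kappa]\,\xi\big).$$
As before, this preserves $|z_k|\le r_k$, and each bank sums to the contribution of its blocks.

**Analysis.** Let $v_k=4^{-k}r^2/(4n)$. We claim that
$$\mathbb E\operatorname{tr}(z_kQz_k^\top)\le v_k\operatorname{tr}Q$$
for all $k$ and all PSD matrices $Q$. Assume this before a step. Taking $Q=I$ and using Markov's inequality gives $\Pr[\kappa=k]\le16^{1-k}$.

The permutation $\pi$ does not affect the left side. The cross term with $\xi$ has mean zero, and conditionally on the past,
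$$\mathbb E\operatorname{tr}(\xi Q\xi^\top)\le\mathbb E\operatorname{tr}(X_jQX_j^\top)\le2\operatorname{tr}(QG).$$
Apply the hypothesis to $(I-\eta_kG)Q(I-\eta_kG)$, whose trace is at most $\operatorname{tr}Q-\eta_k\operatorname{tr}(QG)$. After the step, the left side is at most
$$v_k\operatorname{tr}Q-\big(\eta_kv_k-2\cdot16^{1-k}\big)\operatorname{tr}(QG)\le v_k\operatorname{tr}Q,$$
because $\eta r^2\ge128n$. This proves the claim.

It follows that $\mathbb E|z_k|^2\le4^{-k}r^2/4$, so the sum of each bank has root mean square norm at most $r/2$. Undoing the rescaling gives the bound $\tau r=O(n^{17})$. Repeating until success gives differences of $O(n^{23}M)$.

Finally, $\mathcal C$ can be computed in polynomial time. It requires the expected products of two entries of $\rho$. The density of block $j-1$ is $1$ plus a linear combination of the terms $s_t(\rho_t)_{xy}$. So these expectations follow from tracking the distribution of three labels through the block under uniform signs. ∎
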